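\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Trimming the Fit:\\ Why Does Matrix Factorization Recover Note Helpfulness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
X's Community Notes scores notes by fitting a ridge-regularized rank-1 model with intercepts to an incomplete matrix of ratings. The theory of Alimohammadi, Huang, Borgs and Chayes rests on the theorem that, under truthful reporting, this fit consistently recovers each note's helpfulness. We give a short, elementary proof. After a few rows and columns are deleted, every entry of a low-rank matrix is controlled by the norm of its sampled entries. This shows that the fit is accurate on most of the matrix, and interpolation between two well-fitted users does the rest. The proof applies to every global minimizer, gives convergence uniformly over users and notes, and allows penalties of size $o(N)$ for $N$ notes, in place of $o(N^{-1/2})$.
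\end{abstract}

Community Notes decides which annotations to display by estimating each note's helpfulness from the ratings of users who disagree with one another. Any analysis of its incentives starts from a statistical question: \textbf{if contributors rate truthfully, does the platform recover the helpfulness of a note?} Alimohammadi, Huang, Borgs and Chayes \cite[Theorem~1]{ahbc} answer yes for a latent-factor model with ratings missing at random. Their results on conformity and on reweighting contributors build on this theorem.

Their proof splits the estimation error into a linear part and a quadratic remainder. It builds bases for the tangent space of the model, applies the matrix Bernstein inequality to a Gram matrix of growing dimension, bounds the remainder terms, and finally expands the score equations. The obstacle it faces is that the estimator is unconstrained, and a low-rank matrix can be small on the observed entries yet enormous elsewhere.\footnote{The Frobenius-norm lemma of \cite{ahbc} reaches an inequality $\kappa M\le CM^2/(UN)+O_p(N)$ for a squared error $M$, and infers $M=o_p(UN)$. Every sufficiently large $M$ also satisfies that inequality, so this step needs a further, global argument. The proof here is global from the start.} This suggests a second question: \textbf{where can a low-rank error hide from a random sample?}

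It can hide only in a few rows and columns, as Cramer's rule and a union bound show. It follows that the fit is accurate for most users on most notes. Two such users with different viewpoints then serve as references, because every user's signal is an affine combination of theirs plus a constant. What remains of that user's error is a least-squares problem in two unknowns.

This paper makes three contributions. (1) We prove the consistency theorem without linearization, tangent spaces or the matrix Bernstein inequality. Beyond scalar probability, the only input is the textbook bound on the operator norm of a noise matrix, which \cite{ahbc} also uses. (2) The same proof gives a stronger statement: convergence is uniform, the penalties may be constant or growing, and the mean user factor need not be known. (3) As a separate application, we derive the bias under conformity with missing data.

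\subsection*{Related Work}

Comparing the objective at the estimate and at the truth, with the noise controlled by its operator norm, is standard for interactive fixed effects \cite{bai,moon}. For incomplete panels, Su, Wang and Wang \cite{su} analyze an iteration started from a consistent first estimate. Chen, Chi, Fan, Ma and Yan \cite{ccfmy} prove entrywise bounds for nuclear-norm completion by leave-one-out analysis. A second proof in \cite{ahbc} imports their theorem, and concerns that different estimator. Chen and Li \cite{chenli} pass from mean-square to entrywise consistency through row-wise estimating equations, with norm constraints on the fitted factors. Our last regression step is a version of their idea.

The closest precedent for our overall plan is the algorithm of Kelner, Li, Liu, Sidford and Tian \cite{kllst}. They show that the large entries of a low-rank matrix lie in few rows and columns, complete the rest of the matrix, and then recover the discarded part by regression on representative columns. We need a bound in terms of the \emph{sampled} norm that holds for all low-rank matrices at once, since the minimizer depends on the sample. We obtain it by combining maximum-volume bases, also called barycentric spanners \cite{ak}, with the peeling used to bound sensitivities of coresets \cite{vx}, and then counting fully observed blocks.

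Gamba, Ha, Romero and Schoenebeck \cite{gamba1,gamba2} show that ratings determine note intercepts only up to a multiple of the note factors, and that the ridge penalty selects the multiple. This is why the theorem requires a de-centering step and a distributional assumption.

\section*{Recovering Helpfulness by Matrix Factorization}

\subsection*{Model}

There are $U$ users and $N$ notes. A parameter vector $\theta=(\mu,h,i,f,g)$ defines the matrix $S(\theta)$ with entries
\[
 s_{un}=\mu+h_u+i_n+f_ug_n ,
\]
where $i_n$ is the helpfulness of note $n$. Truthful users report $r_{un}=s_{un}+\epsilon_{un}$. The platform sees the entries of $R=(r_{un})$ in a set $\Omega$. Writing $\|M\|_\Omega^2=\sum_{(u,n)\in\Omega}M_{un}^2$, it chooses $\hat\theta$ to minimize, over all $\theta'$,
\begin{equation}\label{eq:opt}
 \|R-S(\theta')\|_\Omega^2+G(\theta'),\qquad
 G(\theta')=\lambda_h\|h'\|^2+\lambda_i\|i'\|^2+\lambda_f\|f'\|^2+\lambda_g\|g'\|^2 .
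\end{equation}
The four penalties are nonnegative, and $\lambda$ denotes the largest.

Different parameters can give the same matrix, so we use the canonical representation of \cite{ahbc},
\[
 s_{un}=\mu^c+h^c_u+i^c_n+f^c_ug^c_n ,
\]
in which $h^c,i^c,f^c,g^c$ each sum to zero and $\|f^c\|^2=U$. Thus $\mu^c$ is the grand mean of the matrix, and $\mu^c+h^c_u$ and $\mu^c+i_n^c$ are its row and column means. With bars denoting averages and $s_f=\|f-\bar f\one\|/\sqrt U$, the true parameters satisfy
\begin{equation}\label{eq:canon}
 f^c_u=(f_u-\bar f)/s_f,\qquad g^c_n=s_f(g_n-\bar g),\qquad i^c_n=i_n-\bar i+\bar f(g_n-\bar g).
\end{equation}
The common sign of $\hat f^c$ and $\hat g^c$ is arbitrary. To compare them with the truth we take $\langle\hat f^c,f^c\rangle\ge0$.

\subsection*{Results}

We work under the conditions of \cite{ahbc}, restated as Assumption~\ref{asmp} in Appendix~\ref{sec:theory}. The latent variables are bounded and independent, the noise is sub-Gaussian, each rating is seen with a fixed probability $p$, and $U\asymp N$. The user factors have mean $\mu_f$ and variance $\sigma_f^2$.

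\subsubsection*{Private-Signal Reporting}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asmp} holds and $\lambda=o(N)$. Let $\hat\theta$ be any global minimizer of \eqref{eq:opt}.
\begin{enumerate}
\item[(a)] All canonical parameters are uniformly consistent: $\|\hat\theta^c-\theta^c\|_\infty\pto0$.
\item[(b)] Let $\hat i^0_n=\hat i^c_n-\alpha\hat g^c_n$, where $\alpha$ is either $\mu_f/\sigma_f$ or its estimate $\hat\alpha=\langle\hat i^c,\hat g^c\rangle/\|\hat g^c\|^2$. Then
\[
 \max_n|\hat i^0_n-i_n|\pto0 .
\]
\end{enumerate}
\end{theorem}

Part (b) contains Theorem~1 of \cite{ahbc}, and part (a) contains the appendix theorem from which it is derived there. Those results concern a fixed user and note, and their proofs take $\lambda=o(N^{-1/2})$.

As in \cite{ahbc}, the helpfulness estimate is obtained by de-centering the canonical intercept. The correction is written there in terms of $\mu_f$ alone; its sign and the scale $\sigma_f$ are dictated by \eqref{eq:canon}. The version with $\hat\alpha$ needs neither $\mu_f$, nor $\sigma_f$, nor a sign convention. De-centering cannot be skipped, since the raw coordinate of the minimizer is in general inconsistent (Remark~\ref{rmk:raw}).

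\subsubsection*{Strategic Conformity}

In the behavioral model of \cite{ahbc}, users put weight $1-\rho_n$ on an anticipated consensus $m_n$ and report
\begin{equation}\label{eq:conf}
 r_{un}=a_{un}+\epsilon_{un},\qquad a_{un}=\rho_ns_{un}+(1-\rho_n)m_n .
\end{equation}
The fitted model is now misspecified, but our lemmas still apply. Put $\delta_n=m_n-\mu-i_n$.

\begin{theorem}\label{thm:conf}
Suppose reports follow \eqref{eq:conf}, Assumptions~\ref{asmp} and~\ref{asmp2} hold, and $\lambda=o(N)$. Then any global minimizer of \eqref{eq:opt} satisfies
\[
 \max_n|\hat i^c_n-i^c_n-\beta_n|\pto0,\qquad
 \beta_n=(1-\rho_n)(\delta_n-\mu_fg_n)-(1-\bar\rho)\E\delta_1 ,
\]
where $\bar\rho=\lim N^{-1}\sum_n\rho_n$. If $\mu_f\ne0$ and $\rho_n<1$, the bias $\beta_n$ is nonzero with positive probability.
\end{theorem}

This limit was computed in \cite[Theorem~2]{ahbc} from the full-data problem. Assumption~\ref{asmp2} takes the $\rho_n$ deterministic with $\bar\rho>0$; we do not cover the boundary case $\bar\rho=0$, which is allowed there.

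\section*{Conclusion}

Consistency of the Community Notes estimator follows from two facts. A low-rank error can evade a random sample only in a few rows and columns, and two accurately fitted users supply a good candidate fit for every other user. Neither fact requires the estimate to be bounded or near the truth in advance. The constants deteriorate quickly as $p\to0$, so very sparse ratings would need a sharper count. The efficiency of the two-stage estimator of \cite{ahbc} is a separate question that we have not addressed.

\appendix

\section{Guide to the Appendix}

Appendix~\ref{sec:setup} lists the assumptions and the standard estimates we use. Appendix~\ref{sec:main} proves Theorem~\ref{thm:main}. The remaining material is not needed for that proof: Appendix~\ref{sec:remarks} discusses the rate and the de-centering step, and Appendix~\ref{sec:conf} proves Theorem~\ref{thm:conf}. No result of \cite{ahbc} is used.

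\section{Theory Appendix}\label{sec:theory}

\subsection{Assumptions and Standard Estimates}\label{sec:setup}

\begin{assumption}[Latent components, noise and sampling]\label{asmp}
The intercept $\mu$ is fixed, and $U\asymp N\to\infty$. The following variables are all mutually independent.
\begin{enumerate}
\item Each of $(h_u),(f_u),(i_n),(g_n)$ is an i.i.d.\ sequence from a fixed bounded law with positive variance. The means are zero, except that $\E f_u=\mu_f$.
\item The $\epsilon_{un}$ have mean zero and uniformly bounded sub-Gaussian norms.
\item The indicators $\omega_{un}$ of $(u,n)\in\Omega$ are Bernoulli with fixed mean $p\in(0,1]$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conformity; used only in Theorem~\ref{thm:conf}]\label{asmp2}
The $\rho_n\in[0,1]$ are deterministic, and their averages tend to $\bar\rho>0$. The $m_n$ are bounded and i.i.d., $m_n$ is independent of $g_n$, and $(\theta,m)$ is independent of $(\epsilon,\omega)$.
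\end{assumption}

The letters $C$ and $\kappa$ denote positive constants that depend only on the model and may change from line to line. We work on an event of probability tending to one on which the probabilistic estimates below hold. On that event every $o(\cdot)$ is a deterministic bound, uniform over users, notes and minimizers.

Write $S=S(\theta)$, $\hat S=S(\hat\theta)$ and $\Delta=\hat S-S$. The matrix $\Delta$ is a sum of a row effect, a column effect and two rank-one terms, so it has rank at most $4$. We write $M_u$ for row $u$ of a matrix $M$. A set used as a subscript on a norm restricts the sum of squares to that set, and $\Omega_u$ is the set of notes rated by $u$. Finally, put
\[
 W_{un}=\omega_{un}(r_{un}-s_{un}),\qquad x_u=(1,f_u),\qquad y_n=(1,g_n).
\]

A $U\times N$ matrix with independent mean-zero entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt U+\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem~4.4.5]{vershynin}. Hence $\|W\|_\op\le C\sqrt N$, and for every matrix $M$,
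\begin{equation}\label{eq:op}
 |\langle W,M\rangle|\le C\sqrt{N\operatorname{rank}M}\,\|M\|_F .
\end{equation}
We also have the following regularity properties.
\begin{enumerate}
\item[(R1)] The entries of $\theta$ are bounded by $C$, and each row and column of $W$ has norm at most $C\sqrt N$.
\item[(R2)] For every user $u$, note $n$ and $z\in\R^2$,
\begin{align*}
 \sum_{n'}\omega_{un'}(z\cdot y_{n'})^2&\ge\kappa N\|z\|^2, & \sum_{n'}W_{un'}y_{n'}&=o(N),\\
 \sum_{v}\omega_{vn}(z\cdot x_v)^2&\ge\kappa N\|z\|^2, & \sum_{v}W_{vn}x_v&=o(N).
\end{align*}
\end{enumerate}
Property (R1) follows from the operator norm bound. For (R2), condition on $\theta$. By Hoeffding's inequality, each entry of $\sum_n\omega_{un}y_ny_n^\top$ and of $\sum_nW_{un}y_n$ is within $N^{3/4}$ of its mean, except with probability $2e^{-\kappa\sqrt N}$. The means are $p\sum_ny_ny_n^\top$ and $0$, and $N^{-1}\sum_ny_ny_n^\top$ has a positive definite limit by the law of large numbers. Take a union bound over $u$, and argue in the same way for notes.

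\subsection{Consistency under Private-Signal Reporting (Proof of Theorem~\ref{thm:main})}\label{sec:main}

We first show that a random sample controls a low-rank matrix outside a few rows and columns. We use this to bound the error on the observed entries, and then pass to every user and note.

\paragraph{Trimming.}

\begin{lemma}\label{lem:trim}
With probability tending to one, the following holds for every integer $k$ with $\sqrt N\le k<\min(U,N)/4$ and every $U\times N$ matrix $M$ of rank at most $4$. There are sets $I$ and $J$, omitting $4k$ users and $4k$ notes respectively, such that
\[
 \max_{u\in I,\,n\in J}|M_{un}|\le\frac Ck\,\|M\|_\Omega .
\]
\end{lemma}

\begin{proof}
Fix disjoint four-element sets of users $\mathcal A_1,\dots,\mathcal A_k$ and of notes $\mathcal B_1,\dots,\mathcal B_k$. The $k^2$ blocks $\mathcal A_j\times\mathcal B_l$ are fully observed independently, each with probability $q=p^{16}$. By Chernoff's bound, at least $qk^2/2$ of them are fully observed, except with probability $e^{-qk^2/8}$. Since $\sum_{k\ge\sqrt N}(UN)^{4k}e^{-qk^2/8}\to0$, we may assume this for all $k$ and all choices of the sets.

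Now take $M$. Among its rows, choose a basis of their span that has maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Pad the basis to four rows, call this set $\mathcal A_1$, remove it, and repeat with the remaining rows. After $k$ rounds we have $\mathcal A_1,\dots,\mathcal A_k$ and a set $I$ of surviving rows. The same procedure on the columns of $M$ gives $\mathcal B_1,\dots,\mathcal B_k$ and $J$.

Let $u\in I$ and $n\in J$. For \emph{every} $j$ and $l$, expanding row $u$ in $\mathcal A_j$ and then column $n$ in $\mathcal B_l$ writes $M_{un}$ as a combination of the $16$ entries of that block, with coefficients in $[-1,1]$. So $M_{un}^2\le16\|M\|^2_{\mathcal A_j\times\mathcal B_l}$. Summing over the fully observed blocks gives $(qk^2/2)M_{un}^2\le16\|M\|_\Omega^2$.
\end{proof}

\paragraph{Error on the observed entries.}

\begin{lemma}\label{lem:obs}
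Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:obs}
 \|\Delta\|_\Omega^2+G(\hat\theta)=o(N^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\|\Delta\|_\Omega$. Comparing the objective at $\hat\theta$ and at $\theta$ gives
\begin{equation}\label{eq:basic}
 D^2+G(\hat\theta)\le2\langle W,\Delta\rangle+C\lambda N .
\end{equation}
Apply Lemma~\ref{lem:trim} to $\Delta$ with $k=\lceil N^{2/3}\rceil$, so that $\|\Delta\|_{I\times J}\le CND/k$. On $I\times J$ use \eqref{eq:op}. Outside $I\times J$, the matrix $W$ has norm at most $C\sqrt{kN}$ by (R1) and is supported on $\Omega$, so use Cauchy--Schwarz. Together these give
\[
 2|\langle W,\Delta\rangle|\le C\bigl(N^{3/2}/k+\sqrt{kN}\bigr)D\le CN^{5/6}D\le\tfrac12D^2+CN^{5/3}.
\]
Substitute this in \eqref{eq:basic} and use $\lambda=o(N)$.
\end{proof}

\paragraph{From the observed entries to every user and note.}
The next step is deterministic, and its hypotheses are symmetric in users and notes.

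\begin{proposition}\label{prop:det}
Let $\hat\theta$ minimize \eqref{eq:opt} with $\lambda=o(N)$. Suppose that (R1), (R2), \eqref{eq:obs} and the conclusion of Lemma~\ref{lem:trim} hold. Then $\|\hat\theta^c-\theta^c\|_\infty=o(1)$.
\end{proposition}

Call $I\times J$ \emph{accurate} if it omits $o(N)$ users and $o(N)$ notes and $\|\Delta\|_{I\times J}=o(N)$. An accurate block reduces the error of every user, inside the block or not, to two unknowns.

\begin{lemma}[Two reference users]\label{lem:ref}
In the setting of Proposition~\ref{prop:det}, let $I\times J$ be accurate. There are vectors $\tilde y_n=(1,\tilde g_n)$ and, for every user $u$, vectors $e_u\in\R^N$ and $z_u\in\R^2$ with the following properties.
\begin{enumerate}
\item[(i)] $\Delta_{un}=e_{un}+z_u\cdot\tilde y_n$ for all $n$, and $\|e_u\|_J+\|\tilde g-g\|_J=o(\sqrt N)$.
\item[(ii)] $\sum_{n\in J}\omega_{un}(z\cdot\tilde y_n)^2\ge\kappa N\|z\|^2$ for all $z\in\R^2$.
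\item[(iii)] Changing only $(\hat h_u,\hat f_u)$, one can turn $\Delta_u$ into $e_u$ while increasing $G$ by at most $o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By accuracy, \eqref{eq:obs} and Markov's inequality, all but $o(N)$ users $v$ satisfy
\begin{equation}\label{eq:good}
 \|\Delta_v\|_J^2+\lambda_h\hat h_v^2+\lambda_f\hat f_v^2=o(N).
\end{equation}
Let $a$ be one of them. By (R2) with $z=(-f_a,1)$ we have $\sum_v(f_v-f_a)^2\ge\kappa N$, and the exceptional users contribute $o(N)$ to this sum. So some user $b$ satisfying \eqref{eq:good} has $|f_b-f_a|\ge\kappa$.

Let $V=\operatorname{span}(\one,\hat g)$, which contains the difference of any two rows of $\hat S$. Define
\[
 \tilde g=g+\frac{\Delta_b-\Delta_a}{f_b-f_a}=\frac{\hat S_b-\hat S_a-(h_b-h_a)\one}{f_b-f_a}\in V .
\]
Then $\|\tilde g-g\|_J=o(\sqrt N)$. Setting the $o(N)$ coordinates outside $J$ to zero and replacing $y_n$ by $\tilde y_n$ on $J$ moves the vector $(z\cdot y_n)_n$ by $o(\sqrt N)\|z\|$. Hence (R2) gives (ii). In particular $\one$ and $\tilde g$ are linearly independent, so they span $V$.

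For a user $u$, define $t$ and $d$ by
\[
 f_u=(1-t)f_a+tf_b,\qquad h_u=(1-t)h_a+th_b+d .
\]
Both are bounded, and $S_u=(1-t)S_a+tS_b+d\one$. Imitate this in the fit, replacing $(\hat h_u,\hat f_u)$ by
\[
 \bigl((1-t)\hat h_a+t\hat h_b+d,\ (1-t)\hat f_a+t\hat f_b\bigr).
\]
The new pair has penalty $o(N)$, by \eqref{eq:good} and $\lambda=o(N)$. The error in row $u$ becomes $e_u=(1-t)\Delta_a+t\Delta_b$, and $\|e_u\|_J=o(\sqrt N)$. This proves (iii). The replacement moved the row by an element of $V$, so $\Delta_u-e_u\in\operatorname{span}(\one,\tilde g)$, which proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
\emph{Step 1: the whole matrix is accurate.}
By \eqref{eq:obs} we can choose $k$ with $\sqrt N\le k=o(N)$ and $\|\Delta\|_\Omega=o(k)$. Lemma~\ref{lem:trim} then gives an accurate block $I\times J$. By parts (i) and (ii) of Lemma~\ref{lem:ref}, every user satisfies
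\[
 \|\Delta_u\|_J\le C\sqrt N\|z_u\|+o(\sqrt N)\le C\|\Delta_u\|_{\Omega_u}+o(\sqrt N).
\]
Squaring, summing over $u$ and using \eqref{eq:obs} shows that $[U]\times J$ is accurate. Apply the same argument to this block with users and notes exchanged. It shows that $[U]\times[N]$ is accurate.

\emph{Step 2: every row and column has small error.}
Apply Lemma~\ref{lem:ref} to $[U]\times[N]$. The change in (iii) cannot lower the objective, so
\[
 \sum_n\omega_{un}(W_{un}-e_{un}-z_u\cdot\tilde y_n)^2\le\sum_n\omega_{un}(W_{un}-e_{un})^2+o(N).
\]
Expanding the square and using (ii),
\[
 \kappa N\|z_u\|^2\le2z_u\cdot\Bigl(\sum_nW_{un}y_n+\sum_nW_{un}(\tilde y_n-y_n)-\sum_n\omega_{un}e_{un}\tilde y_n\Bigr)+o(N).
\]
The first sum is $o(N)$ by (R2). The other two are $o(N)$ by Cauchy--Schwarz, (R1) and (i). Hence $z_u=o(1)$, and every row of $\Delta$ has norm $o(\sqrt N)$. By symmetry, so does every column.

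\emph{Step 3: reading off the parameters.}
All row and column means of $\Delta$ are now $o(1)$. This settles $\hat\mu^c$, $\hat h^c$ and $\hat i^c$. It also shows that the rows and columns of
\[
 Z=\hat f^c(\hat g^c)^\top-f^c(g^c)^\top
\]
have norm $o(\sqrt N)$. By (R1), (R2) and \eqref{eq:canon}, the entries of $f^c$ and $g^c$ are bounded and $\|g^c\|\ge\kappa\sqrt N$. Choose $n$ with $|g_n^c|\ge\kappa$. Then $\hat g^c_n\hat f^c$ is within $o(\sqrt N)$ of $g^c_nf^c$, and in particular the fitted interaction is nonzero. Normalizing both vectors and using the sign convention gives $\|\hat f^c-f^c\|=o(\sqrt N)$. Finally, by Cauchy--Schwarz, the vectors
\[
 Z^\top\hat f^c=U\hat g^c-\langle f^c,\hat f^c\rangle g^c,\qquad
 Zg^c=\langle\hat g^c,g^c\rangle\hat f^c-\|g^c\|^2f^c
\]
have entries $o(N)$. The first gives $\|\hat g^c-g^c\|_\infty=o(1)$, and then the second gives $\|\hat f^c-f^c\|_\infty=o(1)$.
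\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:obs} and Proposition~\ref{prop:det}. By (a), \eqref{eq:canon} and the law of large numbers, uniformly in $n$,
\[
 \hat i^c_n=i_n+\mu_fg_n+o_p(1),\qquad\hat g^c_n=\sigma_fg_n+o_p(1).
\]
Since $\langle i,g\rangle/N\pto0$ and $\|g\|^2/N\pto\sigma_g^2:=\operatorname{Var}g_1>0$, we get $\hat\alpha\pto\mu_f/\sigma_f$. Part (b) follows for both choices of $\alpha$.
\end{proof}

\subsection{Discussion of the Consistency Result}\label{sec:remarks}

Let $H=(\omega_{un}-p)$, and let $\circ$ denote the entrywise product. The bound \eqref{eq:op} holds for $H$ as it does for $W$. Since $\operatorname{rank}(M\circ M)\le(\operatorname{rank}M)^2$, every $M$ of bounded rank satisfies
\begin{equation}\label{eq:sample}
 \bigl|\|M\|_\Omega^2-p\|M\|_F^2\bigr|=|\langle H,M\circ M\rangle|\le C\sqrt N\,\|M\|_F\max_{u,n}|M_{un}| .
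\end{equation}

\begin{remark}[Rate]
By Theorem~\ref{thm:main}(a) the entries of $\Delta$ are bounded. Then \eqref{eq:op}, \eqref{eq:basic} and \eqref{eq:sample} give $p\|\Delta\|_F^2\le C\sqrt N\|\Delta\|_F+C\lambda N$. So $\|\Delta\|_F^2=O_p((1+\lambda)N)$, which includes the Frobenius rate stated in \cite{ahbc}.
\end{remark}

\begin{remark}[De-centering is necessary]\label{rmk:raw}
The following is an instance of the effect studied in \cite{gamba1}. Take $U=N$, four equal positive penalties, and $\mu_f\neq0$. The moves $(\mu,i)\mapsto(\mu+t,i-t\one)$, $(f,i)\mapsto(f+t\one,i-tg)$ and $(f,g)\mapsto(e^tf,e^{-t}g)$ preserve the fitted matrix. Stationarity of $G$ along them gives
\[
 \langle\hat i,\one\rangle=0,\qquad\langle\hat f,\one\rangle=\langle\hat i,\hat g\rangle,\qquad\|\hat f\|=\|\hat g\| .
\]
Write $\hat f=s(\hat f^c+\tau\one)$ and $\gamma=\|\hat g^c\|^2/N$. The three identities yield, in turn,
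\[
 \hat i=\hat i^c-\tau\hat g^c,\qquad s^2\tau=\gamma(\hat\alpha-\tau),\qquad s^4(1+\tau^2)\ge\gamma .
\]
Thus $|\hat\alpha-\tau|\ge|\tau|/\sqrt{\gamma(1+\tau^2)}$. Both $\hat\alpha$ and $\gamma$ have finite nonzero limits, so $\hat\alpha-\tau$ stays away from zero. The raw coordinate $\hat i_n$ therefore differs from the consistent estimate by the nonvanishing term $(\hat\alpha-\tau)\hat g_n^c$.
\end{remark}

\subsection{Bias under Conformity (Proof of Theorem~\ref{thm:conf})}\label{sec:conf}

We apply Proposition~\ref{prop:det} with the truth replaced by a nearly best approximation to $A=(a_{un})$ within the model. Here $E=(\epsilon_{un})$, and \eqref{eq:op} is used for the matrix $(\omega_{un}\epsilon_{un})$.

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
\emph{Step 1: approximating $A$.}
Call a matrix additive if it is a row effect plus a column effect. Removing the additive part of $A$ leaves
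\[
 K=(h-\bar h\one)\,\xi^\top+(f-\bar f\one)\,\eta^\top ,
\]
where $\xi$ and $\eta$ are $\rho$ and $\rho\circ g$ minus their averages. By the law of large numbers, $(f-\bar f\one)^\top Kg/(UN)\pto\bar\rho\sigma_f^2\sigma_g^2>0$, so $\sigma:=\|K\|_\op\asymp N$. The columns of $K$ lie in $\mathcal F=\operatorname{span}(h-\bar h\one,f-\bar f\one)$. The sample covariance of $(h,f)$ has a positive definite limit. So a unit vector in $\mathcal F$ has coefficients in this basis, and hence entries, of size $O(N^{-1/2})$.

For a unit vector $\psi\perp\one$, put $P_\psi=A-(\Id-\psi\psi^\top)K$. This is the model matrix $S(\theta_\psi)$ whose canonical intercepts are those of $A$ and whose factors are $\sqrt U\psi$ and $K^\top\psi/\sqrt U$. If $\psi\in\mathcal F$, then $\theta_\psi$ has bounded entries. Every model matrix $T$ is an additive matrix plus $\psi v^\top$ for some unit $\psi\perp\one$ and some $v$. Then $A-P_\psi$ is orthogonal to $T-P_\psi$, so with $D_0=\|K\|_F^2-\sigma^2$,
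\begin{equation}\label{eq:pyth}
 \|A-T\|_F^2-D_0=\bigl(\sigma^2-\|K^\top\psi\|^2\bigr)+\|T-P_\psi\|_F^2 .
\end{equation}
Both terms on the right are nonnegative. They vanish for $T=P_{\psi_0}$, where $\psi_0\in\mathcal F$ is a top left singular vector of $K$.

\emph{Step 2: verifying \eqref{eq:obs}.}
Comparison with the zero parameter gives $\|\hat S\|_\Omega\le2\|R\|_\Omega\le CN$. Lemma~\ref{lem:trim} with $k=\lceil N^{9/10}\rceil$ gives a block $I\times J$ on which the entries of $\hat S$ are $O(N^{1/10})$. Let $\Omega'=\Omega\setminus(I\times J)$, so that $\|E\|_{\Omega'}^2\le CkN=o(N^2)$. By \eqref{eq:op} and \eqref{eq:sample}, a matrix $M$ of bounded rank with entries $O(N^{1/10})$ satisfies
\[
 \|M+E\|_\Omega^2=p\|M\|_F^2+\|E\|_\Omega^2+o(N^2).
\]
Apply this to $A-\hat S$, set to zero outside $I\times J$, and to $A-P_{\psi_0}$. Comparing the objective at $\hat\theta$ and $\theta_{\psi_0}$ gives
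\begin{equation}\label{eq:excess}
 p\|A-\hat S\|_{I\times J}^2+\|R-\hat S\|_{\Omega'}^2+G(\hat\theta)\le pD_0+o(N^2).
\end{equation}

In particular $\|\hat S\|_{I\times J}\le CN$. Extend this block to a model matrix $T$ by copying its shortest row into the omitted rows, and then the shortest column of the result into the omitted columns. The new entries have sum of squares $O(kN)$, so $\|A-T\|_F^2\le\|A-\hat S\|^2_{I\times J}+o(N^2)$. By \eqref{eq:pyth} and \eqref{eq:excess}, each of
\[
 \sigma^2-\|K^\top\psi\|^2,\qquad\|T-P_\psi\|_F^2,\qquad\|R-\hat S\|^2_{\Omega'},\qquad G(\hat\theta)
\]
is $o(N^2)$. The projection of $\psi$ onto $\mathcal F$ has norm at least $\|K^\top\psi\|/\sigma=1-o(1)$. So $\psi$ is within $o(1)$ of a unit vector $\phi\in\mathcal F$, and the same four bounds hold with $\phi$ in place of $\psi$. Now $\hat S=T$ on $I\times J$, while $\|R-P_\phi\|^2_{\Omega'}\le CkN$. Hence $\|\hat S-P_\phi\|_\Omega=o(N)$, and \eqref{eq:obs} holds with $\theta_\phi$ in place of $\theta$.

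\emph{Step 3: verifying (R1) and (R2).}
Let $f^*,g^*$ be the factors of $\theta_\phi$. The residual $R-P_\phi$ equals $E+Q$, where $Q=(\Id-\phi\phi^\top)K$ has bounded entries. This gives (R1).

The vector $g^*$ and the rows of $Q$ are combinations of $\one,\rho,\rho\circ g$ with bounded coefficients. The same holds for $f^*$ and the columns of $Q$, in terms of $\one,h,f$. These six vectors do not depend on $\phi$. Apply Hoeffding's inequality to them and to their entrywise products, conditionally on $(\theta,m)$. It shows that, up to errors $o(N)$, we may drop $E$ and replace $\omega_{un}$ by $p$ in (R2).

The lower bounds in (R2) then hold because $f^*$ and $g^*$ are centered and have norms of order $\sqrt N$. For the other conditions, $Q\one$, $Q^\top\one$ and $Q^\top f^*$ vanish, and
\[
 U\|Qg^*\|^2=\|(\Id-\phi\phi^\top)(\sigma^2\Id-KK^\top)\phi\|^2\le\sigma^2\bigl(\sigma^2-\|K^\top\phi\|^2\bigr)=o(N^4).
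\]
Since $Qg^*\in\mathcal F$, its entries are $o(N)$.

\emph{Step 4: the limit.}
By Proposition~\ref{prop:det}, $\hat i^c_n$ is uniformly within $o(1)$ of the $n$th column mean of $A$ minus its grand mean. Thus, up to $o(1)$, the difference $\hat i_n^c-i_n^c$ is the centered column mean of $A-S$. The entries of $A-S$ are $(1-\rho_n)(\delta_n-h_u-f_ug_n)$. By the law of large numbers, this centered column mean is $\beta_n+o_p(1)$, uniformly in $n$. Finally, $\operatorname{Cov}(\beta_n,g_n)=-(1-\rho_n)\mu_f\sigma_g^2$, which is nonzero when $\mu_f\neq0$ and $\rho_n<1$.
\end{proof}

\end{document}
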